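\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\qed}{\hfill\ensuremath{\Box}\par\medskip}
\newcommand{\pf}{{\noindent\bf Proof: \ }}
\newcommand{\rk}{\medskip{\noindent\bf Remark: \ }}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\ind}{\mathbf 1}

\title{Exact Per-Queue Stability Conditions for AS/LCQ in Multi-Queue
Multi-Server Systems with Independent Power-Law Arrivals, Including Critical Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which queues of a multi-queue multi-server system with independent
ON-OFF connectivities are strongly stable under the AS/LCQ (Any Server/Longest
Connected Queue) policy when arrivals may have infinite variance. The system
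starts empty, and arrivals have finite means, are i.i.d.\ in time and are
independent across queues. If each arrival law is nonconstant and has either a
power-law tail or finite moments of all orders, we give a formula for the tail
exponent of every queue. The $r$-th moment of a queue is bounded exactly when
$r$ is below this exponent. The formula holds at every rate vector, including
the critical ones, where the exponents of different flows can multiply. At
noncritical rates we obtain a necessary and sufficient integral test with no
assumption on the tails. For finite second moments, we also replace the term
$K^2$ in the known occupancy bound for $K$ servers by $K$, at the cost of an
additive term that does not depend on the load.
\end{abstract}

\section{Introduction}

A multi-channel wireless scheduler shares a set of fading subchannels among
users whose traffic can differ greatly in burstiness. A standard model consists
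of parallel queues and servers joined by links that turn on and off at random.
Its network capacity region describes the mean rates that can be supported.
Mean rates, however, do not tell us whether a particular user has bounded
average backlog. A scheduler that favors long queues diverts servers to a user
who has just received a large batch, and other users accumulate packets in the
meantime. The stability question must then be answered separately for each
queue.

The capacity region for one server was found by Tassiulas and Ephremides
\cite{TE}. Halabian, Lambadaris and Lung \cite{HLL} found it for $K$ servers.
They proved that AS/LCQ, which is the Maximum Weight (MW) policy of this model,
makes all queues strongly stable if the rates are strictly inside the region
and all arrivals have finite second moments. They also bounded the average
occupancy, and gave a sharper bound in \cite{HLL2}. For one server, Neely
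\cite{Neely} obtained bounds that do not grow with the number of queues. Bounds
for MW that are tight in a heavy traffic limit are given in \cite{ES}.

MW with heavy-tailed arrivals was studied in \cite{MMT,JMMT,ST}. In \cite{MMT}
it is shown that a light-tailed flow can have unbounded mean backlog. In
\cite{JMMT}, which treats two queues and one server with ON-OFF links, the
light queue acquires a power tail when its rate exceeds a threshold. The
closest general result is due to Sharifnassab and Tsitsiklis \cite{ST}. Using
fluid trajectories with jumps, they characterize \emph{robust} stability of a
queue, that is, stability for all arrival processes with given tail exponents
and with rates near a nominal vector. They allow any fixed finite set of
service vectors, and they require finite moments of some order above one. Their
criterion does not decide stability at a threshold rate. Related questions
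arise for the first-come first-served multi-server queue. Foss and Korshunov
\cite{FK} give moment conditions in terms of integrated tails at noninteger
loads, and Blanchet and Murthy \cite{BM} treat a threshold case, the
half-loaded two-server queue.

In this paper we consider the model of \cite{HLL} with any number of queues and
servers, and with independent i.i.d.\ arrival streams. We drop the requirements
of finite second moments and of rates inside the capacity region. Our main
result is a necessary and sufficient condition for each moment of each queue to
be bounded, \emph{at every rate vector}, when the arrival laws are nonconstant
and have power-law tails or all moments finite. Away from thresholds the
condition involves sums of tail exponents, as one expects from \cite{ZBM,ST}.
The main new content is at the thresholds, where any number of capacity
constraints may become tight together and products of exponents appear. Away
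from thresholds we also give an exact test, similar in form to the conditions
of \cite{FK}, that needs only finite means. Finally, for finite second moments
we sharpen the occupancy bounds of \cite{HLL,HLL2}.

Section II sets up the model. Section III gives the necessary conditions, the
sufficient conditions and the occupancy bound, and discusses an example.
Section IV concludes. All proofs are in the appendices.

\section{Model Description}

Time is slotted. There are $K$ servers and a set $\mathcal L=\{1,\dots,L\}$ of
queues with infinite buffers. The variable $G_{jk}(t)\in\{0,1\}$ indicates
whether queue $j$ is connected to server $k$ in slot $t$, and
$E[G_{jk}(t)]=p_{jk}$. At the end of slot $t$, queue $j$ receives
$A_j(t)\in\{0,1,2,\dots\}$ packets. The law of $A_j(t)$ does not depend on $t$
and has finite mean $\lambda_j$. All arrival and connectivity variables are
independent.

Let $X(t)$ be the queue length vector at the end of slot $t$, with $X(0)=0$.
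Under AS/LCQ, each server with at least one connected queue is assigned in slot
$t$ to a connected queue with the largest $X_j(t-1)$, even if that queue is
empty. Ties may be broken by any rule that does not look into the future. If
$\mu_j(t)$ servers are assigned to queue $j$, then
\begin{equation}
X_j(t)=(X_j(t-1)-\mu_j(t))^++A_j(t),\qquad \sum_j\mu_j(t)\le K .
\end{equation}
We write $\F_t$ for the history through slot $t$ and put
$m_j(t)=E[\mu_j(t)\mid\F_{t-1}]$.

For a vector $z$ and $Q\subseteq\mathcal L$, let $z(Q)=\sum_{j\in Q}z_j$.
Define
\begin{equation}
f(Q)=K-\sum_{k=1}^K\prod_{j\in Q}(1-p_{jk}),\qquad g(Q)=f(Q)-\lambda(Q).
\end{equation}
Thus $f(Q)$ is the mean number of servers connected to $Q$, and the capacity
region of \cite{HLL} consists of the rates for which $g\ge0$. The integrated
tails of the arrivals and their products are denoted by
\[
\Phi_j(x)=E[(A_j-x)^+],\qquad \Phi_H(x)=\prod_{h\in H}\Phi_h(x),\qquad
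\Phi_\emptyset=1 .
\]
The following assumption is used only where it is named.

\medskip\noindent\textbf{Assumption T.} Each $A_j$ is nonconstant. Either
$x^{1+\gamma_j}P(A_j>x)$ is bounded away from $0$ and $\infty$ on $x\ge1$ for
some $\gamma_j\in(0,\infty)$, or $A_j$ has finite moments of all orders, in
which case we set $\gamma_j=\infty$.
\medskip

We write $x\wedge u=\min(x,u)$. The letters $c,C$ denote positive constants
that may change from line to line. They may depend on the system, but not on
time or on the scale variables $x,y,n,T$.

\section{Stability of Individual Queues under AS/LCQ}

We first define stability of order $r$ and identify the sets of queues that can
exhaust the capacity available to a given queue. The necessary and the
sufficient conditions are then stated in terms of these sets.

\subsection{Strong Stability}

\begin{defin}
For $r>0$, queue $i$ is \emph{$r$-stable} if
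\[
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}E[X_i(\tau)^r]<\infty .
\]
\end{defin}

The case $r=1$ is the strong stability used in \cite{HLL}.

\subsection{Blocking Sets and Lyapunov Drift}

For $H\subseteq\mathcal L$, let $\M(H)$ be the family of sets that minimize
$g(Q)$ subject to $Q\supseteq H$. The next lemma is a standard property of
submodular minimization \cite{Topkis}.

\begin{lem}\label{lattice}
If $H\subseteq J$, $R\in\M(H)$ and $Q\in\M(J)$, then $R\cap Q\in\M(H)$ and
$R\cup Q\in\M(J)$. Moreover:

(i) $\M(H)$ has a smallest member $\underline H$ and a largest member
$\overline H$, and both are nondecreasing in $H$;

(ii) $H\subseteq\underline J$ implies $\underline H\subseteq\underline J$;

(iii) $H\subseteq J\subseteq\overline H$ implies $\M(J)\subseteq\M(H)$.
\end{lem}
\pf See Appendix A.

\begin{defin}
A set $H$ \emph{blocks} queue $i$ if $i\in\overline H$, and \emph{overloads}
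queue $i$ if $i\in\underline H$. The rate vector is \emph{critical for $i$} if
some set blocks $i$ without overloading it.
\end{defin}

Informally, when the queues of a blocking set are very long, no spare capacity
is left for queue $i$. An overloading set leaves a deficit. Every set containing
$i$ overloads $i$. Critical rates lie on finitely many hyperplanes $g(R)=g(Q)$,
which can pass through the interior of the capacity region.

Our drift estimates use the following inequalities. They extend the sorting
argument of \cite{HLL} to subsystems and to general monotone weights.

\begin{lem}\label{drift}
Let $w_j=w(X_j(t-1))$ for a function $w\ge0$, and let $Q\subseteq\mathcal L$.
Both $w$ and $Q$ may depend on $\F_{t-1}$.

(a) If $w$ is nondecreasing and $B_z=\{j\notin Q:w_j>z\}$, then
\[
\sum_{j\notin Q}w_j\,(m_j(t)-\lambda_j)\ge\int_0^\infty[g(Q\cup B_z)-g(Q)]\,dz .
\]

(b) If $w$ is nonincreasing and $B_z=\{j\in Q:w_j>z\}$, then
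\[
\sum_{j\in Q}w_j\,(\lambda_j-m_j(t))\ge\int_0^\infty[g(Q\setminus B_z)-g(Q)]\,dz .
\]
\end{lem}
\pf See Appendix A.

\subsection{Necessary Conditions for the Stability of a Queue}

Call a pair $H\subseteq J$ \emph{admissible for $i$} if $H$ blocks $i$ and $J$
overloads $i$. The pair $H=J=\{i\}$ is always admissible. Under Assumption T,
and with the convention $0\cdot\infty=0$, define
\begin{equation}\label{kappa}
\kappa_i=\min_{(H,J)\ \mathrm{admissible}}\big[\,a+\min\{a,\,b,\,ab\}\,\big],
\qquad a=\gamma(H),\quad b=\gamma(J\setminus H).
\end{equation}

\begin{theor}\label{nec}
(a) Let $r>0$. If $\int_0^\infty x^{r-1}\Phi_J(x)\,dx=\infty$ for some set $J$
that overloads $i$, then $E[X_i(t)^r]\to\infty$.

(b) If Assumption T holds and $\kappa_i<\infty$, then for all large $x$
\begin{equation}
\liminf_{t\to\infty}P(X_i(t)>x)\ge c\,x^{-\kappa_i}.
\end{equation}
\end{theor}
\pf See Appendix B.

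\rk The three terms in (\ref{kappa}) correspond to three ways of reaching level
$x$. In the first, all queues of $J$ hold backlogs of order $x$ at the same
time, which has probability of order $x^{-a-b}$. In the second, $H$ blocks $i$
for about $x^2$ slots and diffusive fluctuations accumulate, which gives
$x^{-2a}$. In the third, $H$ blocks $i$ for about $x^{1+b}$ slots. This is long
enough for the queues of $J\setminus H$ to receive overlapping batches of order
$x$ at some point, and the resulting backlog at $i$ does not drain while the
blocking lasts. This gives $x^{-a-ab}$. For $a=b=\gamma$ one obtains the
exponents $2\gamma$ and $\gamma(1+\gamma)$ found in \cite{BM} for the
two-server queue.

\subsection{Sufficient Conditions for the Stability of a Queue}

Part (b) of the next theorem shows that no other combination of batches, on any
number of time scales, produces a smaller exponent.

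\begin{theor}\label{suf}
(a) Let $r>0$. If $\int_0^\infty x^{r-1}\Phi_H(x)\,dx<\infty$ for every set $H$
that blocks $i$, then $\sup_tE[X_i(t)^r]<\infty$.

(b) Let Assumption T hold. If $\kappa_i<\infty$, then for all large $x$
\begin{equation}
\sup_tP(X_i(t)>x)\le C\,x^{-\kappa_i}(\log x)^{3\kappa_i+1}.
\end{equation}
If $\kappa_i=\infty$, the left side decays faster than every power of $x$.
\end{theor}
\pf See Appendix C.

\medskip
Since $E[X^r]=\int_0^\infty rx^{r-1}P(X>x)\,dx$, the two theorems and Fatou's
lemma give our main result.

\begin{cor}\label{main}
Let $r>0$.

(a) Under Assumption T, at every rate vector, queue $i$ is $r$-stable if and
only if $r<\kappa_i$. In particular, it is strongly stable if and only if
$\kappa_i>1$.

(b) For arbitrary arrival laws with finite means, if the rate vector is not
critical for $i$, then queue $i$ is $r$-stable if and only if
$\int_0^\infty x^{r-1}\Phi_H(x)\,dx<\infty$ for every $H$ that blocks $i$.
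\end{cor}

\rk In the interior of the capacity region the empty set blocks no queue. Also
$\int_0^\infty\Phi_j(x)\,dx=E[A_j^2]/2$ and $\Phi_j\le\lambda_j$. Hence, for our
arrival model, Theorem \ref{suf}(a) contains the stability statement of
\cite[Theorem 2]{HLL}.

\medskip
We next bound the occupancy of a subsystem whose own arrivals have finite second
moments. The other queues may be heavy-tailed or overloaded.

\begin{theor}\label{occ}
Let $Q=\overline H$ for some set $H$, and suppose
$S=\sum_{j\notin Q}E[A_j^2]<\infty$. Let $d_j\ge0$, $j\notin Q$, satisfy
$d(B)\le g(Q\cup B)-g(Q)$ for all $B\subseteq Q^c$. Then for every $t\ge1$
\begin{equation}\label{occ1}
\frac1t\sum_{\tau=0}^{t-1}\sum_{j\notin Q}d_jE[X_j(\tau)]
\le\frac{S+K}{2}+\min\Big\{\frac{K(K-1)}2,\ (L+1)K\,d(Q^c)\Big\}.
\end{equation}
\end{theor}
\pf See Appendix D.

\rk Suppose that all second moments are finite and
$\delta=\min_{B\ne\emptyset}g(B)>0$. Take $Q=\emptyset$ and
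$d_j=\epsilon=\min_{B\neq\emptyset}g(B)/|B|$, so that $\epsilon\ge\delta/L$. The
average total occupancy is then at most
\begin{equation}\label{occ2}
\frac{S+K}{2\epsilon}+\min\Big\{\frac{K(K-1)}{2\epsilon},\ L(L+1)K\Big\}.
\end{equation}
With $E[A_j^2]\le A_{max}^2$, the bounds of \cite{HLL} and \cite{HLL2} are
$L(LA_{max}^2+2K^2-K)/(2\delta)$ and $(LA_{max}^2+K^2)/(2\epsilon)$. Bound
(\ref{occ2}) never exceeds either of them. The first entry of its minimum gives
the usual quadratic drift bound, and the second is the improvement. For
Bernoulli arrivals $S\le K$, so the coefficient of $1/\epsilon$ falls from at
least $K^2/2$ to at most $K$. The proof of (\ref{occ2}) only needs $A(t)$ to be
independent of the past and of the current connectivities. It therefore also
covers correlated queues and time varying rates, with $S$ and $\epsilon$
replaced by their supremum and their (positive) infimum over time.

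\subsection{Discussion}

Consider a system with $L=K+1$. Each queue $k\le K$ can connect only to server
$k$, and does so with probability $2\lambda_k\le1$. Queue $L$ is always
connected to every server and has bounded, nonconstant arrivals. Let Assumption
T hold, and let $\Delta=K-\lambda(\mathcal L)>0$. Then $g(Q)=\lambda(Q)$ if
$L\notin Q$, and $g(Q)=\Delta+\lambda(Q^c)$ if $L\in Q$. The rates are thus
strictly inside the capacity region. A set $H\subseteq\{1,\dots,K\}$ blocks
queue $L$ exactly when $\lambda(H)\ge\Delta$, and overloads it exactly when
$\lambda(H)>\Delta$. At noncritical rates, (\ref{kappa}) is the knapsack problem
$\min\{\gamma(H):\lambda(H)>\Delta\}$, as for the fluid queue in \cite{ZBM}.

Take $K=2$, $\lambda_1=0.4$ and $\lambda_2=0.2$. The exponent $\kappa_3$ is as
follows.
\[
\begin{array}{c|c|c|c}
 & \text{general}&(\gamma_1,\gamma_2)=(0.6,0.5)&(\gamma_1,\gamma_2)=(0.75,0.5)\\ \hline
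0.2<\Delta<0.4&\gamma_1&0.6&0.75\\
\Delta=0.4&\gamma_1+\min\{\gamma_1,\gamma_2,\gamma_1\gamma_2\}&0.9&1.125\\
0.4<\Delta<0.6&\gamma_1+\gamma_2&1.1&1.25\\
\Delta=0.6&2(\gamma_1+\gamma_2)&2.2&2.5\\
\Delta>0.6&\infty&\infty&\infty
\end{array}
\]
For both choices of tails, queue 3 is strongly stable just above $\Delta=0.4$
and not just below it. At $\Delta=0.4$ it is strongly stable for the second
choice and not for the first. The stability status of nearby rates therefore
does not determine the status at a critical rate. For the first choice
$2\gamma_1>1$ and $\gamma_1+\gamma_2>1$, so the instability is due to the
product term alone.

\section{Conclusions}

For independent i.i.d.\ arrival streams satisfying Assumption T, we found
exactly which moments of each queue stay bounded under AS/LCQ, at all rate
vectors. At noncritical rates we answered the same question for all laws with
finite means. We also sharpened the occupancy bound for finite second moments.
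Two questions remain open here. Our upper and lower tail bounds differ by a
power of $\log x$. At critical rates without Assumption T, Theorems
\ref{nec}(a) and \ref{suf}(a) apply but need not match.

\appendices

\section{Proofs of Lemmas \ref{lattice} and \ref{drift}}

\emph{Lemma \ref{lattice}.} The indicator that a given server is connected to
$Q$ is submodular in $Q$, so $f$ and $g$ are submodular. Thus
$g(R\cap Q)+g(R\cup Q)\le g(R)+g(Q)$. By minimality, $g(R\cap Q)\ge g(R)$ and
$g(R\cup Q)\ge g(Q)$, so both are equalities. Taking $J=H$ shows that
$\underline H$ and $\overline H$ exist. For $H\subseteq J$ we have
$\underline H\cap\underline J\in\M(H)$ and
$\overline H\cup\overline J\in\M(J)$, which gives (i). The smallest member of
$\M(\underline J)$ is $\underline J$, so (i) implies (ii). In (iii), the set
$\overline H$ is feasible for both minimizations, so their values agree. \qed

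\emph{Lemma \ref{drift}.} In (a), the queues of $B_z$ are strictly longer than
the other queues outside $Q$. A server connected to $B_z$ but not to $Q$ is
therefore assigned to $B_z$. Hence $m(B_z)\ge f(Q\cup B_z)-f(Q)$, where
$m=m(t)$. In (b), the queues of $B_z$ are strictly shorter than those of
$Q\setminus B_z$. A server assigned to $B_z$ is therefore connected to $Q$ but
not to $Q\setminus B_z$. Hence $m(B_z)\le f(Q)-f(Q\setminus B_z)$. In each case
subtract $\lambda(B_z)$ and integrate over $z$. \qed

For the remaining appendices, fix $\eta\in(0,1]$ such that distinct values of
$g$ differ by at least $L\eta$. Put $\rho=\eta/(4L)$ and $\rho'=\rho/(4L)$, and
fix an integer $u_0\ge1$ with $\Phi_j(u_0)\le\rho'/2$ for all $j$. We will also
use the elementary inequality
\begin{equation}\label{square}
((x-\mu)^++A)^2\le x^2+\mu^2+A^2-2x(\mu-A),\qquad x,\mu,A\ge0 .
\end{equation}

\section{Proof of Theorem \ref{nec}}

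We will sometimes change the marginal laws of the arrivals on a time interval.
The arrivals remain independent and, on that interval, identically distributed
in time. The connectivities and the policy are unchanged. Such a law is denoted
by $\tilde P$, and $\tilde P=P$ is allowed.

\subsection{A lower barrier}

\begin{lem}\label{barrier}
Let $H\subseteq Q$, $u\ge1$, $z>0$, $|\theta|\le1$, and
$\ell(s)=\ell_0+\theta(s-s_0)$ for $s_0\le s\le s_0+n$. Put
$\tilde\lambda_j=\tilde E[A_j\wedge u]$ and
$v=1+\sum_{j\in Q\setminus H}\tilde E[(A_j\wedge u)^2]$. Suppose that
\begin{equation}\label{cond}
g(Q\setminus B)-g(Q)+\sum_{j\in B}(\tilde\lambda_j-\lambda_j-\theta)\ge0
\qquad\text{for all nonempty }B\subseteq Q\setminus H .
\end{equation}
Say that the barrier \emph{fails} if $X_h\ge\ell$ on the whole interval for all
$h\in H$, but $X_j(s)<\ell(s)-z$ for some $j\in Q$ and some $s$ in the interval.
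If $X_j(s_0)\ge\ell_0$ for all $j\in Q$, then
\[
\tilde P(\text{failure}\mid\F_{s_0})\le C_0nv/z^2,\qquad C_0=2L(K+1)^2 .
\]
\end{lem}

\pf Let $w_j(s)=(\ell(s)-X_j(s))^+$ and
$V(s)=\sum_{j\in Q\setminus H}w_j(s)^2$. Then $V(s_0)=0$ and
\[
w_j(s)\le|w_j(s-1)+\theta+\mu_j(s)-(A_j(s)\wedge u)| .
\]
Squaring and summing gives
\[
\tilde E[V(s)\mid\F_{s-1}]\le V(s-1)+C_0v
-2\sum_{j\in Q\setminus H}w_j(s-1)\,(\tilde\lambda_j-\theta-m_j(s)).
\]
If $w_h(s-1)=0$ for all $h\in H$, the level sets in Lemma \ref{drift}(b) lie in
$Q\setminus H$, and the last sum is nonnegative by (\ref{cond}). Stop when
$V>z^2$, when a queue of $H$ is below $\ell$, or at time $s_0+n$, whichever comes
first. The stopped value of $V$ has mean at most $C_0nv$ and exceeds $z^2$ on
failure. Markov's inequality finishes the proof. \qed

\begin{lem}\label{over}
Suppose the arrivals are stochastically at least as large under $\tilde P$ as
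under $P$. Let $n\ge n_0$, where $n_0$ does not depend on $\tilde P$. If
$X_h(s_0)\ge(K+1)n$ for all $h\in J$, then with conditional probability at least
$3/4$ we have $X_j(s_0+n)\ge\eta n/4$ for all $j\in\underline J$.
\end{lem}

\pf Apply Lemma \ref{barrier} to $J\subseteq Q=\underline J$ with $u=u_0$,
$\ell_0=0$, $\theta=\eta/2$ and $z=\eta n/4$. The queues of $J$ stay at least
$n$. Since $Q$ is the smallest minimizer, $g(Q\setminus B)-g(Q)\ge L\eta$, while
$\tilde\lambda_j-\lambda_j-\theta\ge-\eta$. Thus (\ref{cond}) holds, and the
failure probability is at most $16C_0(1+Lu_0^2)/(\eta^2n)$. \qed

\subsection{Part (a) and the exponent $a+b$}

For $0\le k<s$ we have $X_h(s)\ge A_h(s-k)-Kk$. Moreover,
$\sum_{k\ge0}P(A_h>x+Kk)\ge\Phi_h(x)/K$. Independence of the arrivals and
$\Phi_h\le\lambda_h$ give, for every set $H$,
\begin{equation}\label{seed}
\liminf_{s\to\infty}P(X_h(s)>x\text{ for all }h\in H)
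\ge\prod_{h\in H}\big(1-e^{-\Phi_h(x)/K}\big)\ge c\,\Phi_H(x).
\end{equation}
If $J$ overloads $i$, then (\ref{seed}) and Lemma \ref{over} yield
\begin{equation}\label{first}
\liminf_{t\to\infty}P(X_i(t)>x)\ge c\,\Phi_J(Cx)
\end{equation}
for large $x$. Part (a) follows from Fatou's lemma.

For part (b), fix an admissible pair attaining $\kappa_i$. Then $a<\infty$.
Under Assumption T, $\Phi_h(x)$ has exact order $x^{-\gamma_h}$ when
$\gamma_h<\infty$. So (\ref{first}) settles the case $\kappa_i=a+b$. It remains
to prove the lower bound with exponent $2a$, and with exponent $a+ab$ when
$ab<\min\{a,b\}$. The latter inequality forces $0<b<1$.

\subsection{A change of measure and the exponent $2a$}

For a large integer $T$, define the fluctuation scale of queue $j$ by
\[
u_j=\begin{cases}T^{1/(1+\gamma_j)},&\gamma_j<1,\\
\sqrt{T\log T},&\gamma_j=1,\\ \sqrt T,&\gamma_j>1.\end{cases}
\]
Then $\sqrt T\le u_j=o(T)$, and $\gamma_j\le\gamma_h$ implies $u_j\ge u_h$ for
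large $T$. There is $C_1\ge1$ such that, for large $T$ and all $u\ge u_j$,
\begin{equation}\label{scale}
\Phi_j(u)\le\frac{C_1u}T,\qquad E[(A_j\wedge u)^2]\le\frac{C_1u^2}T,\qquad
\mathrm{Var}(A_j\wedge u_j)\ge\frac{u_j^2}{C_1T}.
\end{equation}
Indeed, $\Phi_j(u)=O(u^{-\min(\gamma_j,1)})$. In the three cases, both the second
moment and the variance of $A_j\wedge u$ have exact order $u^{1-\gamma_j}$,
$\log u$ and $1$, respectively. This gives (\ref{scale}) at $u=u_j$, and the
functions $\Phi_j(u)/u$ and $E[(A_j\wedge u)^2]/u^2$ are nonincreasing.

For the rest of this appendix we measure time from slot $t-(L+1)T$, so that the
observation time is $(L+1)T$. We condition on a history $\F_0$ in which
\begin{equation}\label{start}
X_h(0)\ge(K+1)(L+1)T\qquad\text{for all }h\in H .
\end{equation}
By (\ref{seed}), the probability of (\ref{start}) has lower limit at least
$cT^{-a}$ as $t\to\infty$. The queues of $H$ then stay at least $(L+1)T$ up to
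the observation time.

List $\overline H\setminus H$ as $j_1,j_2,\dots$ in nondecreasing order of
$\gamma_j$. Let $\Gamma$ be an initial segment of this list, possibly empty, and
let $M\ge2LC_1^2$ be a constant. Define $\tilde P$ by giving each $A_j(s)$, for
$j\in\Gamma$ and $1\le s\le(L+1)T$, the density
\[
1+\frac M{u_j}\big((A_j\wedge u_j)-E[A_j\wedge u_j]\big)
\]
with respect to its original law. For large $T$ this density is positive and at
most $1+M$. It is nondecreasing in $A_j$, so the arrivals become stochastically
larger. By (\ref{scale}) its second moment is at most $1+C_1M^2/T$. The
Cauchy--Schwarz inequality therefore gives, for every event $\mathcal E$,
\begin{equation}\label{back}
P(\mathcal E\mid\F_0)\ge e^{-C_1M^2L(L+1)}\,\tilde P(\mathcal E\mid\F_0)^2 .
\end{equation}

\begin{lem}\label{lift}
For every $\zeta>0$ one can choose $M$ so that, for all large $T$, the event
\[
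\mathcal E_\Gamma=\{X_j(s)\ge u_j\text{ for all }j\in\Gamma
\text{ and }LT\le s\le(L+1)T\}
\]
satisfies $\tilde P(\mathcal E_\Gamma\mid\F_0)\ge1-\zeta$ on (\ref{start}).
\end{lem}

\pf For $1\le k\le|\Gamma|$, put $H_k=H\cup\{j_1,\dots,j_k\}$, with $H_0=H$, and
\[
\beta_k=\frac{(2L+2)^{-k}}{2LC_1},\qquad \theta_k=\frac{\beta_kMu_{j_k}}T .
\]
Let $\mathcal E_k$ be the event that $X_{j_k}\ge\theta_kT/2$ on $[kT,(L+1)T]$.
Apply Lemma \ref{barrier} on $[(k-1)T,(L+1)T]$ to
$H_{k-1}\subseteq Q=\underline{H_k}$, with $\ell_0=0$, $\theta=\theta_k$,
$u=u_{j_k}$ and $z=\theta_kT/2$. For fixed $M$, $\theta_k\to0$ as $T\to\infty$.

We check (\ref{cond}). By Lemma \ref{lattice}(iii), $Q\in\M(H)$. In particular
$Q\subseteq\overline H$, so $u_j\le u$ for every $j\in Q\setminus H_{k-1}$. By
(\ref{scale}), these queues satisfy $\tilde\lambda_j-\lambda_j\ge-C_1u/T$. For
$j=j_k$ we have the stronger estimate
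\[
\tilde\lambda_j-\lambda_j=\frac Mu\mathrm{Var}(A_j\wedge u)-\Phi_j(u)
\ge\Big(\frac M{C_1}-C_1\Big)\frac uT .
\]
If $j_k\in B$, then $g(Q\setminus B)\ge g(Q)$, and the sum in (\ref{cond}) is at
least $(M/C_1-LC_1-L\beta_kM)u/T\ge0$. If $j_k\notin B$, then
$H_k\subseteq Q\setminus B\subsetneq Q$. Hence $g(Q\setminus B)-g(Q)\ge L\eta$,
while the sum is at least $-o(1)$. So (\ref{cond}) holds for large $T$.

The barrier never exceeds $(L+1)\theta_kT$. This is at most $(L+1)T$, and at most
$\theta_lT/2$ for $l<k$. Thus the queues of $H_{k-1}$ stay at or above it on
$\mathcal E_1\cap\dots\cap\mathcal E_{k-1}$. If these events hold and
$\mathcal E_k$ does not, the barrier fails. Since $v\le(1+L(1+M)C_1)u^2/T$, this
has probability at most
\[
\frac{4C_0(L+1)(1+L(1+M)C_1)}{\beta_k^2M^2}.
\]
Choose $M$ so that this is at most $\zeta/L$ and $\beta_kM\ge2$ for every $k$.
Then $\bigcap_k\mathcal E_k\subseteq\mathcal E_\Gamma$, and the lemma follows.
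\qed

Take $\Gamma=\overline H\setminus H$ and $\zeta=1/2$. Since $i\in\overline H$, on
$\mathcal E_\Gamma$ queue $i$ is at least $\sqrt T$ at the observation time.
With $T=\lceil x^2\rceil+1$, (\ref{back}) gives
$\liminf_tP(X_i(t)>x)\ge cx^{-2a}$.

\subsection{The exponent $a+ab$}

Let $0<b<1$ and $T=\lceil n^{1+b}\rceil$ for a large integer $n$. Put
\[
\Gamma=\{j\in\overline H\setminus H:\gamma_j<b\},\qquad
Q=\underline{H\cup\Gamma\cup\{i\}} .
\]
Lemma \ref{lattice} gives $Q\in\M(H)$ and $Q\subseteq\underline{J\cup\Gamma}$.
For large $n$, on $\mathcal E_\Gamma$ all queues of $H\cup\Gamma$ are at least
$(K+1)n$ during $[LT,(L+1)T]$, because $u_j/n\to\infty$ for $j\in\Gamma$.

Let $\omega\in(0,1)$ be a small constant. Take $\lfloor\omega T/(2n)\rfloor$
consecutive blocks of $2n$ slots, ending at the observation time. Call a block
\emph{good} if each $h\in J\setminus H$ receives a batch larger than $(2K+1)n$ in
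its first half. Under $\tilde P$, blocks are good independently, each with
probability at least $cn^{-b}$, where $c$ does not depend on $M$. So for large
$n$ some block is good with probability at least a constant $\pi=\pi(\omega)>0$
that does not depend on $M$. The midpoint $\sigma$ of the first good block is a
stopping time.

On $\mathcal E_\Gamma$, all queues of $J\cup\Gamma$ are at least $(K+1)n$ at time
$\sigma$. Whenever they are, Lemma \ref{over} shows that all queues of $Q$ are at
least $\eta n/4$ at time $\sigma+n$, except with probability at most $1/4$ given
$\F_\sigma$.

From time $\sigma+n$ to the observation time, apply Lemma \ref{barrier} to
$H\cup\Gamma\subseteq Q$ with
\[
u=T^{1/(1+b)}\in[n,2n],\qquad \ell_0=\eta n/4,\qquad
\theta=-C_1u/T,\qquad z=\eta n/16 .
\]
Every $j\in Q\setminus(H\cup\Gamma)$ has $u_j\le u$ and keeps its original
arrival law. Hence (\ref{scale}) and $Q\in\M(H)$ give (\ref{cond}), and
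$v\le4(1+LC_1)n^2/T$. The interval has at most $\omega T$ slots. So the barrier
drops by at most $2C_1\omega n$, and it fails with conditional probability at
most $C\omega$, where $C$ does not depend on $M$.

Choose $\omega$ with $2C_1\omega\le\eta/16$ and $C\omega\le1/4$. Then choose $M$
from Lemma \ref{lift} with $\zeta=\pi/4$. If a good block exists,
$\mathcal E_\Gamma$ holds, and neither of the two exceptional events occurs,
queue $i$ is at least $\eta n/8$ at the observation time. This has
$\tilde P$-probability at least $\pi/2-\zeta=\pi/4$. By (\ref{back}),
\[
\liminf_{t\to\infty}P(X_i(t)\ge\eta n/8)\ge cT^{-a}\ge cn^{-a(1+b)} .
\]
This completes the proof of Theorem \ref{nec}. \qed

\section{Proof of Theorem \ref{suf}}

\subsection{Comparison with independent single queues}

Let $U_h(t)=(A_h(t)-u_0)^+$. Starting from zero, define
\[
W_h(t)=(W_h(t-1)+U_h(t)-\rho)^+,\qquad W'_h(t)=(W'_h(t-1)+U_h(t)-\rho')^+ .
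\]
Then $W_h\le W_h'$, and the pairs $(W_h,W_h')$ are independent across $h$. We
claim that for some $q\in(0,1)$ and all $t$ and $x>0$,
\begin{equation}\label{ladder}
P(W_h'(t)>x)\le C\sum_{n\ge1}nq^n\,\Phi_h(x/n).
\end{equation}
The variable $W_h'(t)$ is stochastically bounded by the maximum of a random walk
with steps $U_h-\rho'$, which has negative drift. We use two classical facts
about such a walk \cite{Asmussen}. Its maximum is the sum of a geometric number
of i.i.d.\ ladder heights, the number being independent of the heights. Also, its
expected number of visits to an interval of length one is uniformly bounded. The
first ladder height exceeds $x$ only if, for some integer $k\ge0$, the walk takes
a step larger than $x+k$ from $(-k-1,-k]$. This has probability at most
$C\sum_kP(A_h>x+k+1)\le C\Phi_h(x)$. A sum of $n$ heights exceeds $x$ only if one
of them exceeds $x/n$, which proves (\ref{ladder}).

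\begin{lem}\label{dom}
There are $\F_t$-measurable variables $Y(t)$ with
$\sup_tP(Y(t)>y)\le Ce^{-cy}$ such that, for every set $H$ and every
$j\notin\overline H$,
\[
X_j(t)\le Y(t)+\sum_{h\notin\overline H}W_h(t).
\]
\end{lem}

\pf We use the drift of a Euclidean norm, as in \cite{ES}. Fix
$Q=\overline H\ne\mathcal L$. Let $N(t)$ and $N^\circ(t)$ be the norms of
$(X_j(t))_{j\notin Q}$ and $(X_j(t)-U_j(t))_{j\notin Q}$. Put
$\xi(t)=N^\circ(t)-N(t-1)$. Then $|\xi(t)|\le C_2:=K+Lu_0$ and
\[
N(t)\le N(t-1)+\xi(t)+\sum_{h\notin Q}U_h(t).
\]
Since $Q$ is the largest minimizer, $g(Q\cup B)-g(Q)\ge\eta|B|$ for
$B\subseteq Q^c$. Inequality (\ref{square}) and Lemma \ref{drift}(a) give
\[
E[N^\circ(t)^2\mid\F_{t-1}]\le N(t-1)^2+K^2+Lu_0^2-2\eta N(t-1).
\]
If $N(t-1)\ge N_0:=(K^2+Lu_0^2)/\eta$, the right side is at most
$(N(t-1)-\eta/2)^2$, and so $E[\xi(t)\mid\F_{t-1}]\le-\eta/2$.

Let $\bar\xi(t)=\xi(t)-E[\xi(t)\mid\F_{t-1}]$, and let $s\le t$ be the last time
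with $N(s)<N_0$. Using $L\rho=\eta/4$, we obtain
\[
N(t)\le N_0+C_2+1+\sum_{\tau=s+1}^t\Big(\bar\xi(\tau)-\frac\eta4\Big)
+\sum_{h\notin Q}\sum_{\tau=s+1}^t(U_h(\tau)-\rho).
\]
The last term is at most $\sum_{h\notin Q}W_h(t)$. Let $Y(t)$ be the maximum of
the remaining expression over all $0\le s\le t$ and all such $Q$, or zero if there
is no such $Q$. The exponential tail follows from Azuma's inequality and a union
bound, since
\[
\sum_{n\ge1}\exp\Big(-\frac{(y+\eta n/4)^2}{8C_2^2n}\Big)\le Ce^{-cy}.
\]
\qed

For a level $y>0$, let $J(s)=\{h:W_h(s)>y\}$. If $Y(t)\le y$ and $J(t)$ does not
block $i$, Lemma \ref{dom} gives $X_i(t)\le(L+1)y$. Hence
\[
P(X_i(t)>(L+1)y)\le Ce^{-cy}+\sum_{H\text{ blocks }i}\ \prod_{h\in H}P(W_h'(t)>y).
\]
Multiply the series (\ref{ladder}) over $h\in H$ and group the terms by their
largest index $n$. The product is then at most $C\sum_nn^{2L}q^n\Phi_H(y/n)$.
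Integrating against $y^{r-1}dy$ proves part (a), since
$\sum_nn^{2L+r}q^n<\infty$.

\subsection{Long blocking periods and overloads}

We turn to part (b), which is trivial if $\kappa_i=0$. So assume that the empty
set does not block $i$. Replace each infinite $\gamma_h$ by a finite number
$\gamma_*$, and let $\kappa$ be the resulting value of (\ref{kappa}). If
$\kappa_i<\infty$, then $\kappa=\kappa_i$ for large $\gamma_*$. Otherwise
$\kappa\to\infty$ as $\gamma_*\to\infty$. It is therefore enough to prove the
bound with $\kappa$. In this subsection $\gamma$ denotes the modified exponents.
By (\ref{ladder}),
\begin{equation}\label{Wtail}
P(W_h'(s)>z)\le Cz^{-\gamma_h}\qquad\text{for all $s$ and all } z>0.
\end{equation}

Fix $t$ and a large integer $y$. Call time $s$ \emph{free} if $J(s)$ does not
block $i$, and \emph{overloaded} if $J(s)$ overloads $i$. Time $0$ is free. Let
$\sigma$ be the last free time up to $t$. We claim that for each integer $T\ge1$,
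\begin{equation}\label{long}
t-\sigma\ge T\quad\Longrightarrow\quad
H_T:=\{h:W_h'(t)>\rho'T\}\text{ blocks }i .
\end{equation}
Let $h\notin H_T$, and let $t-n$ be the last time up to $t-T$ at which $W_h=0$.
The input to $W_h$ during $(t-n,t]$ is at most $W_h'(t)+\rho'n\le\rho'(T+n)$. Each
slot that ends with $W_h>0$ removes $\rho$ units, so there are at most
$(T+n)/(4L)$ such slots in $(t-n,t]$. They include all $n-T$ slots of $(t-n,t-T]$.
The number in $(t-T,t]$ is thus at most
\[
\frac{T+n}{4L}-(n-T)\le\frac T{2L}.
\]
Summing over $h\notin H_T$ shows that $J(s)\subseteq H_T$ for some
$s\in(t-T,t]$. This time is not free, so (\ref{long}) follows from Lemma
\ref{lattice}(i).

If $H$ blocks $i$, then $(H,H\cup\{i\})$ is admissible, so $2\gamma(H)\ge\kappa$.
By (\ref{Wtail}) and (\ref{long}),
\begin{equation}\label{E1}
P(t-\sigma\ge y^2)\le Cy^{-\kappa}.
\end{equation}

Next, if $W_h(s)>y$, then $W_h>y/2$ at the first multiple of $y$ at or after $s$.
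A union bound over these multiples gives, for any set $B$ and any $T\ge y$,
\begin{equation}\label{window}
P(B\subseteq J(s)\text{ for some }s\in[(t-2T)^+,t])
\le C\min\{1,\,Ty^{-1-\gamma(B)}\}.
\end{equation}
Consider the event that $t-\sigma<y^2$ and some $s\in(\sigma,t]$ is overloaded.
The part on which $t-\sigma<y$ has probability at most $Cy^{-\kappa}$, by
(\ref{window}) with $T=y$, because $\gamma(J)\ge\kappa$ for every overloading set
$J$.

Otherwise $T\le t-\sigma<2T$ for some $T=2^ky<y^2$. The pair $H=H_T$,
$J=H_T\cup J(s)$ is then admissible, and $J\setminus H\subseteq J(s)$. For a fixed
admissible pair, the event $H\subseteq H_T$ and the event in (\ref{window}) with
$B=J\setminus H$ depend on disjoint arrival streams. Their intersection has
probability at most
\[
CT^{-a}\min\{1,\,Ty^{-1-b}\}.
\]
If $a\ge1$, this is at most $Cy^{-a-b}$, since $T\ge y$. If $a<1$, it is at most
$Cy^{-a-ab}$, since $\min\{1,z\}\le z^a$. There are $O(\log y)$ values of $T$, so
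\begin{equation}\label{E2}
P(t-\sigma<y^2,\text{ some time in }(\sigma,t]\text{ is overloaded})
\le Cy^{-\kappa}\log y .
\end{equation}

\subsection{Growth in the absence of overload}

It remains to control queue $i$ for $y^2$ slots without overload. The set $J(s)$
may change many times in this period, and queue $i$ may have no negative drift.
We use a Lyapunov function whose index set moves with $J(s)$.

If $J$ does not overload $i$, let $D(J)$ be the union of the members of $\M(J)$
that omit $i$. By Lemma \ref{lattice}, $D(J)\in\M(J)$. If $J$ does not block $i$,
then $D(J)=\overline J$. A subset $I\subseteq J$ does not overload $i$ either, and
\begin{equation}\label{key}
D(I)=D(J)\cap\overline I .
\end{equation}
Indeed, $D(J)\cap\overline I$ belongs to $\M(I)$ and omits $i$, so it lies in
$D(I)$. Conversely, $D(I)\cup D(J)$ belongs to $\M(J)$ and omits $i$, so
$D(I)\subseteq D(J)$. Clearly $D(I)\subseteq\overline I$.

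Put $\theta=1/(y\log y)$. In each of the cases $\gamma_j<1$, $\gamma_j=1$ and
$\gamma_j>1$, Assumption T gives
$E[(A_j\wedge2y)^2]\le C(\log y+y^2P(A_j>2y))$. Since $e^z\le1+z+z^2$ for
$|z|\le1$, for large $y$ we have
\begin{align}
E[e^{\theta A_j}\ind\{A_j\le2y\}]
&\le1-P(A_j>2y)+\theta\lambda_j+\theta^2E[(A_j\wedge2y)^2]\nonumber\\
&\le1+\theta\lambda_j+y^{-2}.\label{mgf}
\end{align}
Here the probability of a large batch absorbs the heavy-tailed part of the second
moment.

Fix a deterministic time $s_0\ge0$ with $t-y^2<s_0\le t$. Let $\nu$ be the first
time $s\ge s_0$ that is overloaded or has $Y(s)>y$. Define
\[
V(s)=\sum_{j\notin D(J(s))}e^{\theta X_j(s)}\quad(s_0\le s<\nu),
\qquad V(s)=0\quad(s\ge\nu).
\]
Let $s_0\le s<\nu$, and put $I=\{h:W_h(s)>y+1\}$. This set is $\F_s$-measurable
and lies in both $J(s)$ and $J(s+1)$. By Lemma \ref{dom}, each $j\notin\overline I$
has $X_j(s)\le y+L(y+1)$, and hence $e^{\theta X_j(s)}\le2$ for large $y$. So
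(\ref{key}) gives
\begin{equation}\label{switch}
\sum_{j\notin D(I)}e^{\theta X_j(s)}\le V(s)+2L .
\end{equation}
If $s+1<\nu$, then $D(J(s+1))$ contains $J(s+1)$, and it contains $D(I)$ by
(\ref{key}). A queue $j\notin J(s+1)$ has $A_j(s+1)\le y+u_0+\rho\le2y$. Therefore,
in all cases,
\[
V(s+1)\le\sum_{j\notin D(I)}
\Big[1+e^{\theta X_j(s)}\big(1-\theta\mu_j(s+1)+\theta^2K^2\big)\Big]
e^{\theta A_j(s+1)}\ind\{A_j(s+1)\le2y\}.
\]
Taking conditional expectations and using (\ref{mgf}), we obtain
\[
E[V(s+1)\mid\F_s]\le2L+\sum_{j\notin D(I)}e^{\theta X_j(s)}
\big[1+Cy^{-2}-\theta(m_j(s+1)-\lambda_j)\big].
\]
Since $D(I)\in\M(I)$, Lemma \ref{drift}(a) gives
$\sum_{j\notin D(I)}e^{\theta X_j(s)}(m_j(s+1)-\lambda_j)\ge0$. Together with
(\ref{switch}), this yields
\[
E[V(s+1)\mid\F_s]\le(1+Cy^{-2})V(s)+C ,
\]
which also holds trivially for $s\ge\nu$.

If $s_0$ is free, Lemma \ref{dom} gives $V(s_0)\le2L$. Iterating for at most $y^2$
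slots, we get $E[V(t)\ind\{s_0\text{ is free}\}]\le Cy^2$. Since $i$ belongs to no
set $D(J)$, we have $V(t)\ge e^{\theta X_i(t)}$ when $t<\nu$. Hence
\[
P(s_0\text{ is free},\ t<\nu,\ X_i(t)>x)\le Cy^2e^{-\theta x}.
\]
Sum this over $s_0$. Add (\ref{E1}), (\ref{E2}) and the probability that $Y(s)>y$
for some $s\in(t-y^2,t]$. The result is
\[
P(X_i(t)>x)\le Cy^{-\kappa}\log y+Cy^2e^{-cy}+Cy^4e^{-x/(y\log y)},
\]
uniformly in $t$. For $y=\lfloor x/(\log x)^3\rfloor$ the last two terms decay
faster than every power of $x$, and part (b) follows. \qed

\section{Proof of Theorem \ref{occ}}

We may assume $Q\ne\mathcal L$. Let $\Psi(z)=\sum_{j\notin Q}z_j^2$. By
(\ref{square}) and Lemma \ref{drift}(a),
\[
E[\Psi(X(\tau+1))]-E[\Psi(X(\tau))]\le S+K^2-2\sum_{j\notin Q}d_jE[X_j(\tau)].
\]
Summing over $\tau$ gives (\ref{occ1}) with the first entry of the minimum.

For the second entry, run a system $Z$ from the empty state with the same arrivals
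and connectivities. In $Z$ the servers act one at a time. Each removes a packet,
if possible, from a longest connected queue, using the updated lengths. This is
the server-side greedy rule of \cite{BSYS}, and it is also suggested at the end of
\cite{HLL}. We first show that on every sample path
\begin{equation}\label{couple}
X_j(t)\le Z_j(t)+LK\qquad\text{for all }j,t.
\end{equation}
The argument uses subset invariants of the kind used for cup games in \cite{KW}.

Carry out the removals of both systems one server at a time. Write $x$ and $z$ for
the current states, and let $e=x-z$. Put $\phi(n)=K\sum_{l=1}^n(L+1-l)$. We claim
that $e(B)\le\phi(|B|)$ for all sets $B$ at all times. Arrivals do not change $e$.
Consider a first violation, for a set $B$ of size $n$. Just before it,
$e(B)=\phi(n)$. The acting server removes a packet from some $j\in B$ in system $Z$,
and removes none from $B$ in system $X$. The invariant for $B\setminus\{j\}$ gives
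\[
e_j\ge\phi(n)-\phi(n-1)=K(L+1-n)\ge K .
\]
Let $h$ be the queue to which AS/LCQ assigned this server. At most $K-1$ servers
have already acted in this slot, so $x_h\ge x_j-(K-1)\ge1$. A packet is therefore
removed from $h$, and so $h\notin B$. The invariant for $B\cup\{h\}$ gives
$e_h\le K(L-n)$, whence $e_j-e_h\ge K$. On the other hand, $z_j\ge z_h$ and
$x_j-x_h\le K-1$ give $e_j-e_h\le K-1$. This contradiction proves the claim, and
singletons give (\ref{couple}).

It remains to bound $Z$. For a deterministic vector $z\ge0$, define
\[
F_k(z)=E\Big[\ind\{G_{hk}=0\text{ for all }h\in Q\}\max_{j\notin Q}G_{jk}z_j\Big].
\]
Each $F_k$ is nondecreasing. With $B_u=\{j\notin Q:z_j>u\}$,
\begin{equation}\label{Fk}
\sum_kF_k(z)=\int_0^\infty[f(Q\cup B_u)-f(Q)]\,du
\ge\sum_{j\notin Q}(\lambda_j+d_j)z_j .
\end{equation}
In slot $\tau$, let $z^k$ be the state just before server $k$ acts, and let
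$Z^\circ(\tau)\le z^k$ be the state after all servers have acted. No server
increases $\Psi$. If server $k$ is not connected to $Q$, it decreases $\Psi$ by at
least $2\max_{j\notin Q}G_{jk}z_j^k-1$. Its connectivities are independent of $z^k$,
so the mean decrease is at least
\[
2E[F_k(z^k)]-1\ge2E[F_k(Z^\circ(\tau))]-1 .
\]
The arrivals increase the mean of $\Psi$ by
$S+2\sum_{j\notin Q}\lambda_jE[Z_j^\circ(\tau)]$. By (\ref{Fk}),
\[
E[\Psi(Z(\tau))]-E[\Psi(Z(\tau-1))]\le S+K-2\sum_{j\notin Q}d_jE[Z_j^\circ(\tau)].
\]
Summing gives
$t^{-1}\sum_{\tau=1}^t\sum_{j\notin Q}d_jE[Z_j^\circ(\tau)]\le(S+K)/2$. For
$j\notin Q$, the inequality $g(Q\cup\{j\})\ge g(Q)$ implies $\lambda_j\le K$. So
(\ref{couple}) gives $E[X_j(\tau)]\le E[Z_j^\circ(\tau)]+(L+1)K$. Since $X(0)=0$,
this proves (\ref{occ1}) with the second entry of the minimum. \qed

\end{document}
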